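# How Many States Does a Green's Kernel between Submanifolds Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

A diffusive system driven on one surface and measured on another can be simulated by a recurrent model whose kernel is a sum of $M$ rank-one exponential terms. For heat conduction in $\Omega\subset\mathbb R^d$, Tauberschmidt et al. (2026) bound the error of spectral truncation at lags $\tau\ge\tau_0$ by $C_{\tau_0}e^{-c\tau_0M^{2/d}}$. We determine the optimal number of terms. For $\tau_0\le1$ and accuracy $e^{-\ell}$ with $\ell\gtrsim\log(e/\tau_0)$, it has order
$$\ell^d\int_\Omega\Big(\sqrt{\ell\tau_0}+\operatorname{dist}(x,\Sigma_S)+\operatorname{dist}(x,\Sigma_O)\Big)^{-d}dx,$$
where $\Sigma_S$ and $\Sigma_O$ are the source and observation surfaces. The upper bound allows advection and bounded measurable diffusivity. The lower bound holds for every such medium with Lipschitz diffusivity, provided the surfaces are regular and one lies in the boundary. In three dimensions and for $\ell\tau_0\le1$, the count $(\ell/\tau_0)^{3/2}$ of spectral truncation drops to $\ell^2/\tau_0$ for coincident surfaces, to $\ell^{5/2}/\sqrt{\tau_0}$ for surfaces meeting along an edge, and to $\ell^3$ for disjoint surfaces.

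## 1 Introduction

Heat and pollutants spread through a volume, but often they can be injected and measured only on surfaces. A laser heats one face of a part, and a camera records that face. A gas leaves the ground, and sensors record it on a vertical plane. A fast predictor should store only as much of the volume as it needs to connect the two surfaces.

The Green's Observation Operator (GObO) of Tauberschmidt et al. (2026) is such a predictor. It writes the kernel between the surfaces as a sum of exponential terms, each of which costs one scalar state in a recurrence. Their Theorem 1 supports this form by truncating the eigenfunction expansion of the heat kernel. That theorem excludes advection, makes no use of the position of the surfaces, and leaves open whether fewer states would suffice.

We find the optimal number of states up to a constant factor. The paper contributes the following:

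- An **upper bound adapted to both surfaces** (Theorem 1). It covers advection–diffusion in rough media and requires no eigenfunction expansion.
- A **matching lower bound for each medium with Lipschitz diffusivity** (Theorem 2), valid against all linear time-invariant models.
- **Explicit rates for the standard geometries** (Corollaries 1 and 2). They improve on spectral truncation by a power of $\tau_0$, and for disjoint surfaces they remove $\tau_0$ altogether.

## 2 Spectral truncation uses more states than necessary

### 2.1 The number of terms measures the cost of prediction

Let $G(x,y,\tau)$ be the Neumann Green's kernel of
$$\partial_tu+b\cdot\nabla u-\nabla\cdot(\kappa\nabla u)=0\qquad\text{in }\Omega.$$
Sources act on $\Sigma_S$ and observations are made on $\Sigma_O$. Both are nonempty compact subsets of $\overline\Omega$. An *$M$-term model* is a function
$$G_M(x,y,\tau)=\sum_{k=1}^Me^{-\lambda_k\tau}\psi_k(x)\varphi_k(y),\qquad \operatorname{Re}\lambda_k\ge0,\tag{1}$$
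with continuous complex factors. Let $M(\varepsilon,\tau_0)$ be the least $M$ for which some model satisfies
$$|G-G_M|\le\varepsilon\quad\text{on }\Sigma_O\times\Sigma_S\times[\tau_0,\infty).\tag{2}$$
This is the error measured in the full version of Theorem 1 of Tauberschmidt et al., and it dominates their $L^2$ error in charts. Throughout,
$$\ell=\log(1/\varepsilon),\qquad \hat t=\min(t,1),\qquad \ell_0=\log(e/\hat\tau_0).$$

### 2.2 Eigenfunctions resolve the whole volume

Lags below $\tau_0$ contribute $O(\sqrt{\tau_0})$ to the response to a bounded surface source (Tauberschmidt et al., 2026, Proposition 2). Accurate prediction therefore calls for small $\tau_0$, with $\ell$ of order $\log(1/\tau_0)$. The cost is then governed by its dependence on $\tau_0$, and no sharper analysis of spectral truncation can reduce it.

**Proposition 1 (Cost of spectral truncation, *informal*).** If $b=0$ and the two sets intersect, spectral truncation needs at least $c(\ell/\tau_0)^{d/2}$ terms.

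Appendix A.1 proves this.

## 3 A primer on the advection–diffusion semigroup

We use the assumptions of Tauberschmidt et al. The domain $\Omega\subset\mathbb R^d$, $d\ge2$, is bounded, connected and Lipschitz. The matrix $\kappa$ is measurable and symmetric, with eigenvalues in $[\kappa_-,\kappa_+]\subset(0,\infty)$. The field $b$ is bounded and divergence-free, with zero normal trace. Unless stated otherwise, positive constants depend only on $\Omega$, $\kappa_\pm$ and $\|b\|_\infty$. Unmarked norms are Hilbert space norms or the associated operator norms.

Let $A$ be the operator of the form
$$\mathfrak a(u,v)=\int_\Omega\kappa\nabla u\cdot\nabla\bar v+(b\cdot\nabla u)\bar v$$
on $H^1(\Omega)$. Then $P_t=e^{-tA}$ has kernel $G(\cdot,\cdot,t)\ge0$, and $P_t^*$ is the semigroup of the medium $(-b,\kappa)$. Both preserve constants, so $G$ has unit integral in each space variable.

By ter Elst and Wong (2020, Theorem 3.6), there is $\beta>0$ such that, on $\overline\Omega\times\overline\Omega$ and for $0<t\le8$,
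$$G(x,y,t)\le Ct^{-d/2}e^{-c|x-y|^2/t},\tag{3}$$
$$|G(x,y,t)-G(x',y',t)|\le C\hat t^{-(d+\beta)/2}\big(|x-x'|+|y-y'|\big)^\beta.\tag{4}$$
The semigroup law extends (4) to all $t>0$. It also gives $G\le C\hat t^{-d/2}$, and hence
$$\|G(x,\cdot,t)\|+\|G(\cdot,y,t)\|\le C\hat t^{-d/4}.\tag{5}$$

Let $\Pi$ be the orthogonal projection onto constants. The semigroup is holomorphic for $\operatorname{Re}\zeta>0$, and for some $\gamma>0$,
$$\|P_t-\Pi\|\le e^{-\gamma t},\qquad \|P_\zeta\|\le \exp\big(C|\zeta|^2/\operatorname{Re}\zeta\big).\tag{6}$$
The first bound follows from $\operatorname{Re}\mathfrak a(u,u)\ge\kappa_-\|\nabla u\|^2$ and Poincaré's inequality. Holomorphy and the second bound follow from
$$\operatorname{Re}\big(e^{i\vartheta}\mathfrak a(u,u)\big)\ge\kappa_-\cos\vartheta\,\|\nabla u\|^2-\|b\|_\infty\|\nabla u\|\|u\|\ge-\frac{C\|u\|^2}{\cos\vartheta},\qquad|\vartheta|<\frac\pi2.$$

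Finally, put $g=G-|\Omega|^{-1}$. With $t=\hat\tau/3$,
$$\partial_\tau^kg(x,y,\tau)=\big\langle G(x,\cdot,t),(-A)^kP_t(P_{\tau-3t}-\Pi)G(\cdot,y,t)\big\rangle.$$
Thus (5), (6) and Cauchy's estimate give
$$|\partial_\tau^kg(x,y,\tau)|\le C\hat\tau^{-d/2-k}e^{-\gamma\tau},\qquad k=0,1,2.\tag{7}$$

## 4 The optimal number of states

### 4.1 Only the region near both surfaces needs to be stored

The geometry enters through
$$D(x)=\operatorname{dist}(x,\Sigma_S)+\operatorname{dist}(x,\Sigma_O),\qquad \mathcal V(r)=\int_\Omega\frac{dx}{(r+D(x))^d}.$$
At lag $t$ and accuracy $e^{-\ell}$, transport between the surfaces is confined to the region $D\lesssim\sqrt{\ell t}$. This region has to be resolved at wavelength $\sqrt{t/\ell}$. Adding the resulting counts over dyadic lags $t\ge\tau_0$ suggests the following bound.

**Theorem 1 (Approximation of the restricted kernel, *informal*).** For every medium and every pair of sets,
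$$M(\varepsilon,\tau_0)\le1+C\ell^d\,\mathcal V\big(\sqrt{\ell\tau_0}\big).$$

Appendix A.2 gives the full version. Its proof approximates the Hankel kernel $G(x,y,\tau_0+s+s')$ by one of low rank, and then converts that approximation into a stable model.

### 4.2 No linear model uses substantially fewer states

The Hankel kernel of an $M$-state model has rank at most $M$. To prove a lower bound, we construct sources and measurements that distinguish the required number of states, across all scales at once.

**Theorem 2 (Matching lower bound, *informal*).** If $\kappa$ is Lipschitz, both sets are regular hypersurfaces, and one of them lies in $\partial\Omega$, then
$$M(\varepsilon,\tau_0)\ge c\,\ell^d\,\mathcal V\big(\sqrt{\ell\tau_0}\big).$$

The full version in Appendix A.3 also covers coincident interior surfaces when $b=0$. Remark 1 there extends the bound to the $L^2$ error.

## 5 Rates for the standard geometries

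### 5.1 A surface source removes one dimension from the short-lag cost

**Corollary 1 (Surface sources).** Let $\Sigma_S$ be a Lipschitz image of a compact subset of $\mathbb R^{d-1}$. For all $M\ge1$ and $\tau_0>0$, some $M$-term model satisfies (2) with
$$\varepsilon= C\hat\tau_0^{-d/2-1}\exp\Big(-c\max\Big\{\tau_0M^{2/d},\ \big(\tau_0^{d-1}M^2\big)^{1/(d+1)}\Big\}\Big).$$
The constants may also depend on $\Sigma_S$.

The first entry of the maximum is the rate of Tauberschmidt et al., now with advection. The second entry is larger whenever $M<\tau_0^{-d}$.

### 5.2 Less contact between the surfaces lowers the cost further

Let $\Omega$ be a box and $\Sigma_S$ one of its faces. The experiments of Tauberschmidt et al. observe the same face, a perpendicular plane, or a parallel plane. For small $s$, the volume of $\{D\le s\}$ is of order $s$, of order $s^2$, or zero, respectively. We also have
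$$\mathcal V(r)=d\int_0^\infty|\{D\le s\}|\,(r+s)^{-d-1}ds.\tag{8}$$
For Lipschitz $\kappa$ and $C_0\ell_0\le\ell\le1/\tau_0$, the two theorems therefore give the following exact orders. For measurable $\kappa$ they remain upper bounds.

| Observation surface | Order of $M(\varepsilon,\tau_0)$ | $d=3$ |
|---|---|---|
| Same face | $\ell^{(d+1)/2}\tau_0^{-(d-1)/2}$ | $\ell^2/\tau_0$ |
| Perpendicular plane, $d\ge3$ | $\ell^{(d+2)/2}\tau_0^{-(d-2)/2}$ | $\ell^{5/2}/\sqrt{\tau_0}$ |
| Parallel plane | $\ell^d$ | $\ell^3$ |

Once $\ell$ also exceeds $1/\tau_0$, all three orders become $(\ell/\tau_0)^{d/2}$. Hence no linear model can improve the exponent $2/d$ when $\tau_0$ is fixed and $M\to\infty$.

### 5.3 Disjoint surfaces need no minimal lag

**Corollary 2 (All lags).** If $\Sigma_S\cap\Sigma_O=\emptyset$, then for every $M\ge1$ some $M$-term model has error at most $Ce^{-cM^{1/d}}$ on $\Sigma_O\times\Sigma_S\times(0,\infty)$. The constants may also depend on the distance between the sets. Under the hypotheses of Theorem 2, the exponent $1/d$ is optimal.

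Both corollaries are derived in Appendix A.4.

## 6 Related Work

**Exponential sums for heat kernels.** The closest result is Theorem 1 of Tauberschmidt et al. (2026), whose setting and model class we adopt. Jiang et al. (2015) approximate the free-space heat kernel with few distinct rates. Their coefficients are full spatial kernels, so their count does not bound the number of rank-one terms.

**Low rank with rough coefficients.** Boullé et al. (2022) obtain rank $O(\ell^{d+3})$ for parabolic Green's functions on separated space–time boxes, allowing time-dependent coefficients. Koch et al. (2021) derive singular value decay by iterating small gains of regularity, an idea we use in Lemma 1. Hauck et al. (2026) reach the conjectured exponent for elliptic local approximation by comparing determinants across layers. They take this idea from Li and Wang (2000) and credit an earlier proof to K. Jin. Horn's inequality plays the corresponding role in Lemma 1.

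**Model reduction.** The link between Hankel rank and state dimension is classical, as is realization by the shift; see Glover (1984). Opmeer proves root-exponential decay of Hankel singular values for finitely many inputs and outputs (2015) and for smoothing control operators (2020). Surface sources are of neither kind. Lazar and Zuazua (2024) bound Gramian eigenvalues of the heat equation from both sides through energy and observability estimates. We know of no earlier matching bounds in terms of accuracy, minimal lag and the position of both surfaces.

**Unique continuation.** Adding an elliptic variable to study heat observability is standard (Lebeau and Robbiano, 1995), as is the duality between observation and control. Our boundary argument adapts the extension method of Alessandrini et al. (2009).

## 7 Conclusion

A single integral gives the order of the number of states needed to predict diffusion between two surfaces. The upper bound holds for rough media with advection. The lower bound requires Lipschitz diffusivity, and it treats two interior surfaces only when they coincide and $b=0$. As in spectral truncation, our rates $\lambda_k$ depend on the medium. We do not determine the cost of fixing them in advance, as the GObO implementation does, or the cost of learning the factors.

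## References

- G. Alessandrini, L. Rondi, E. Rosset, S. Vessella. The stability for the Cauchy problem for elliptic equations. *Inverse Problems* 25, 2009.
- N. Boullé, S. Kim, T. Shi, A. Townsend. Learning Green's functions associated with time-dependent partial differential equations. *JMLR* 23, 2022.
- A. F. M. ter Elst, M. F. Wong. Hölder kernel estimates for Robin operators and Dirichlet-to-Neumann operators. *J. Evol. Equ.*, 2020. arXiv:1910.07431.
- K. Glover. All optimal Hankel-norm approximations of linear multivariable systems and their $L^\infty$-error bounds. *Int. J. Control* 39, 1984.
- M. Hauck, C. Ma, D. Peterseim. Local approximation of $A$-harmonic functions and the super-localization conjecture. arXiv:2610.25230, 2026.
- A. Horn. On the singular values of a product of completely continuous operators. *PNAS* 36, 1950.
- S. Jiang, L. Greengard, S. Wang. Efficient sum-of-exponentials approximations for the heat kernel and their applications. *Adv. Comput. Math.* 41, 2015.
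- H. Koch, A. Rüland, M. Salo. On instability mechanisms for inverse problems. *Ars Inveniendi Analytica*, 2021.
- M. Lazar, E. Zuazua. Eigenvalue bounds for the Gramian operator of the heat equation. *Automatica*, 2024.
- G. Lebeau, L. Robbiano. Contrôle exact de l'équation de la chaleur. *Comm. PDE* 20, 1995.
- P. Li, J. Wang. Counting dimensions of $L$-harmonic functions. *Ann. of Math.* 152, 2000.
- E. Malinnikova, S. Vessella. Quantitative uniqueness for elliptic equations with singular lower order terms. *Math. Ann.*, 2012. arXiv:1002.0994.
- M. R. Opmeer. Decay of singular values of the Gramians of infinite-dimensional systems. *European Control Conference*, 2015.
- M. R. Opmeer. Decay of singular values for infinite-dimensional systems with Gevrey regularity. *Systems Control Lett.*, 2020.
- J. Tauberschmidt, J. Abijuru, N. Bose, S. Okon, S. Fellenz, M. Kloft, J. Latz, S. J. Vollmer. Learning PDE dynamics between submanifolds using Green's Observation Operators. arXiv:2610.01697, 2026.

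## Overview of the Appendix

- Appendix A.1 bounds the error of spectral truncation from below.
- Appendix A.2 constructs the models of Theorem 1.
- Appendix A.3 proves that their size is optimal.
- Appendix A.4 derives the two corollaries.

## A Proofs and Derivations

### A.1 Cost of spectral truncation

**Proposition 1 (Cost of spectral truncation).** Let $b=0$ and $x\in\Sigma_S\cap\Sigma_O$. Truncating the eigenfunction expansion after $M\ge1$ terms leaves an error of at least $e^{-C\tau_0M^{2/d}}$ at $(x,x,\tau_0)$.

*Proof.* Let $(\lambda_k,e_k)$ be the ordered orthonormal eigenpairs of $A$. The expansion converges pointwise (Tauberschmidt et al., 2026, Theorem 1), so the error at lag $t$ is
$$R(t)=\sum_{k>M}e^{-\lambda_kt}e_k(x)^2.$$
The min–max principle, applied to $M$ disjoint bumps, gives $\lambda_M\le CM^{2/d}$. Hence
$$\sum_{k\le M}e_k(x)^2\le C\,G(x,x,M^{-2/d})\le CM.$$
For $t\le1$, (3) places half the mass of $G(x,\cdot,t/2)$ in $B(x,C\sqrt t)$. By Cauchy–Schwarz, $G(x,x,t)=\|G(x,\cdot,t/2)\|^2\ge ct^{-d/2}$.

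Take $t_1=c_1M^{-2/d}$ with $c_1$ small. Then $R(2t_1)\ge M$ and $R(t_1)\le CM$. Since $R$ is decreasing and log-convex, $R(t)\ge Me^{-Ct/t_1}$ for all $t>0$. ∎

### A.2 Approximation of the restricted kernel

**Theorem 1 (Approximation of the restricted kernel).** In the setting of Section 3, let $\Sigma_S,\Sigma_O\subset\overline\Omega$ be nonempty and compact. For all $\tau_0>0$ and $\ell\ge\ell_0$,
$$M(e^{-\ell},\tau_0)\le1+C\ell^d\,\mathcal V\big(\sqrt{\ell\tau_0}\big),$$
where $C$ depends only on $\Omega,\kappa_\pm,\|b\|_\infty$. If $b=0$, real rates and real factors achieve this bound with $D$ replaced by $\operatorname{dist}(\cdot,\Sigma_S)$.

We begin with a single time scale. Singular values are denoted by $\sigma_1\ge\sigma_2\ge\cdots$.

**Lemma 1 (One time scale).** There is a constant $\Lambda$ with the following property. Let $n\ge1$ be an integer, $0<t\le n$, and $W=\{z\in\Omega:D(z)\le\Lambda\sqrt{nt}\}$. Some real operator $F$ on $L^2(\Omega)$ of rank at most $C|W|(n/t)^{d/2}$ satisfies
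$$\big|G(x,y,s_1+t+s_2)-\langle G(x,\cdot,s_1),FG(\cdot,y,s_2)\rangle\big|\le C\hat t^{-d}e^{-n}$$
for all $x\in\Sigma_O$, $y\in\Sigma_S$ and $s_1,s_2\in[t,7t]$.

*Proof.* Let $B=\mathbf 1_WP_{t/n}\mathbf 1_W$ and take $\Lambda\ge2\operatorname{diam}\Omega$. We first prove the estimate with $B^n$ in place of $F$. If $nt\ge1$, then $W=\Omega$ and the error vanishes.

If $nt<1$, use the semigroup law to write $G(x,y,s_1+t+s_2)$ as an integral over $n+1$ intermediate points. Inserting $B^n$ restricts all of them to $W$. By positivity, the error is at most
$$\sum_{i=0}^n\int_{\Omega\setminus W}G\big(x,z,s_1+\tfrac{it}n\big)\,G\big(z,y,s_2+\tfrac{(n-i)t}n\big)\,dz.$$
All these times lie in $[t,8t]$, and $|x-z|+|z-y|\ge D(z)>\Lambda\sqrt{nt}$. By (3), the sum is at most $C(n+1)t^{-d}e^{-c\Lambda^2n}$. For large $\Lambda$ this is at most $Ct^{-d}e^{-n}$.

Next, (5) gives $N:=\|B\|_{\rm HS}^2\le C|W|(n/t)^{d/2}$. The inequality of Horn (1950) states that compact operators satisfy
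$$\prod_{i\le k}\sigma_i(B_1B_2)\le\prod_{i\le k}\sigma_i(B_1)\sigma_i(B_2).$$
Together with the arithmetic–geometric mean inequality, it yields
$$\sigma_k(B^n)\le\Big(\prod_{i\le k}\sigma_i(B)\Big)^{n/k}\le(N/k)^{n/2}.$$
Let $F$ be the singular value truncation of $B^n$ to rank $\lfloor e^2N\rfloor$. Then $\|B^n-F\|\le e^{-n}$, and (5) completes the proof. ∎

**Lemma 2 (Hankel rank).** Let $T>0$ and let $n\ge T+\tau_0$ be an integer. There are $N\le Cn^d\mathcal V(\sqrt{n\tau_0})$ pairs of real functions $u_k,v_k$, continuous in space, such that
$$\Big|G(x,y,\tau_0+s+s')-\sum_{k\le N}u_k(x,s)v_k(y,s')\Big|\le C\hat\tau_0^{-d}e^{-n}$$
for $x\in\Sigma_O$, $y\in\Sigma_S$ and $s,s'\in[0,T]$.

*Proof.* For $j\ge0$, put $t_j=2^j\tau_0/3$ and
$$I_j=\{s\in[0,T]:3t_j\le\tau_0+s<6t_j\}.$$
If $I_j$ is nonempty, then $t_j\le n$. The rectangles $I_j\times\bigcup_{i\le j}I_i$ and $\big(\bigcup_{i<j}I_i\big)\times I_j$ partition $[0,T]^2$.

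On the first rectangle, apply Lemma 1 with
$$t=t_j,\qquad s_1=\tau_0+s-2t_j,\qquad s_2=s'+t_j.$$
On the second, take $s_1=s+t_j$ and $s_2=\tau_0+s'-2t_j$. Each application separates $(x,s)$ from $(y,s')$. After extending the factors by zero in time, the total number of terms is at most
$$Cn^d\int_\Omega\ \sum_{j:\,\Lambda\sqrt{nt_j}\ge D(z)}(nt_j)^{-d/2}\,dz.$$
The inner series is geometric, and its first term is at most $C(\sqrt{n\tau_0}+D(z))^{-d}$. ∎

It remains to impose exponential time dependence without increasing the number of terms.

*Proof of Theorem 1.* If $\tau_0\ge C\ell$ with $C$ large, (7) shows that the single term $|\Omega|^{-1}$ suffices. Assume from now on that $\tau_0\le C\ell$. Then $\ell^d\mathcal V(\sqrt{\ell\tau_0})\ge c$, so a bounded number of extra terms is harmless.

*Step 1: a projection estimate.* Let $S$ be a contraction on a real Hilbert space, let $h>0$, and put $Z=(S-\mathrm{Id})/h$. Let $\pi$ be the orthogonal projection onto a finite-dimensional subspace $V$, and put $Z_V=\pi Z|_V$. Then $\|Z\|\le2/h$ and $\|e^{sZ_V}\|\le1$ for $s\ge0$.

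For a $C^1$ curve $w$, the difference $\delta(s)=\pi w(s)-e^{sZ_V}\pi w(0)$ solves
$$\delta'=Z_V\delta+\pi(w'-Zw)+\pi Z(w-\pi w),\qquad\delta(0)=0.$$
Therefore
$$\|w(s)-e^{sZ_V}\pi w(0)\|\le\|w(s)-\pi w(s)\|+\int_0^\infty\Big(\|w'-Zw\|+\frac2h\|w-\pi w\|\Big).\tag{9}$$

*Step 2: parameters.* By (4), we can cover $\Sigma_O$ by at most $e^{C\ell}$ open balls on each of which $G(\cdot,y,\tau)$ varies by at most $\varepsilon/3$, for all $y$ and all $\tau\ge\tau_0$. Let $X\subset\Sigma_O$ be the set of centres. By (7), there is $\Gamma=e^{C\ell}$ with
$$|\partial_\tau^kg|\le\Gamma e^{-\gamma\tau}\qquad(\tau\ge\tau_0/2,\ k\le2).$$

Put $h=e^{-C_1\ell}$, with $C_1$ to be fixed below. Let $T$ be the least multiple of $h$ with $e^{-\gamma T}\le h^2$, so that $T\le1+2C_1\ell/\gamma$. Given $C_1$, take $n=\lceil C_2\ell\rceil$ with $C_2\ge1$ so large that Lemma 2 applies with error at most $h^2$.

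*Step 3: projection of the shift.* In Euclidean space with coordinates indexed by $x\in X$ and $0\le i<T/h$, define
$$w_y(s)=\big(g(x,y,\tau_0+ih+s)\big)_{x,i}.$$
Let $(Sw)_{x,i}=w_{x,i+1}$, with zero in the last position. Let $V$ be spanned by the constant vector and the vectors $(u_k(x,ih))_{x,i}$ from Lemma 2. Then $\dim V\le C\ell^d\mathcal V(\sqrt{\ell\tau_0})$. With $m=(|X|T/h)^{1/2}$,
$$\begin{aligned}
\|w_y-\pi w_y\|&\le mh^2&&(s\le T),\\
\|w_y-\pi w_y\|&\le m\Gamma e^{-\gamma s}&&(s>T),\\
\|w_y'-Zw_y\|&\le2m\Gamma he^{-\gamma s}&&(s\ge0).
\end{aligned}\tag{10}$$
The last line follows from Taylor's formula. In the last position, the missing entry adds $|g(x,y,\tau_0+T+s)|/h\le\Gamma he^{-\gamma s}$. By (9), for all $s\ge0$ and $y\in\Sigma_S$,
$$\|w_y(s)-e^{sZ_V}\pi w_y(0)\|\le Cm(\Gamma+T)h=C(|X|T)^{1/2}(\Gamma+T)h^{1/2}.$$
Fix $C_1$ so large that this is at most $\varepsilon/3$.

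*Step 4: diagonalization.* The contraction $S$ is nilpotent, so it fixes no nonzero vector. Hence $\langle Z_Vv,v\rangle\le-\mu\|v\|^2$ on $V$ for some $\mu>0$. For $\|E\|\le\mu/2$, Duhamel's formula gives
$$\|e^{s(Z_V+E)}-e^{sZ_V}\|\le s\|E\|e^{-\mu s/2}.$$
The vectors $w_y(0)$ are bounded. We may therefore replace $Z_V$ by a nearby matrix that is diagonalizable over $\mathbb C$ and has its spectrum in the left half-plane, at an additional uniform error of $\varepsilon/3$.

Read off the coordinates $(x,0)$ at $s=\tau-\tau_0$, combine them by a continuous partition of unity subordinate to the balls of Step 2, and add $|\Omega|^{-1}$. The result has the form (1), with $\dim V+1$ terms and error at most $\varepsilon$.

*Step 5: real rates.* For $b=0$, work instead in $L^2(\Omega)$, with $S=P_h$ and $w_y(s)=g(\cdot,y,\tau_0/2+s)$. Apply Lemma 2 with observation set $\overline\Omega$ and minimal lag $\tau_0/2$. Let $V$ be spanned by $1$ and the functions $u_k(\cdot,0)$. Then (10) holds with $m=|\Omega|^{1/2}$, and $Z_V$ is symmetric and nonpositive.

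Apply $P_{\tau_0/2}$ to the approximation in (9). By (5), this operator maps $L^2(\Omega)$ to $C(\overline\Omega)$ with norm at most $e^{C\ell}$, a factor absorbed by increasing $C_1$. Diagonalizing $Z_V$ and adding $|\Omega|^{-1}$ gives the real model. ∎

### A.3 The matching lower bound

Fix $a\in(0,1]$. A ball $B(z,R)$ with $z\in\Sigma$ is a *patch* of $\Sigma$ if, after a rotation, $\Sigma$ agrees in that ball with the graph of a $(1/a)$-Lipschitz function on $\mathbb R^{d-1}$, and one of the following holds:

- The ball lies in $\Omega$ (an *interior patch*).
- The set $\Omega\cap B(z,R)$ is the part of the ball above the graph (a *boundary patch*).

We call $\Sigma$ *regular* if every ball $B(x,r)$ with $x\in\Sigma$ and $r\le1$ contains a patch of radius $ar$. For suitable $a$, examples include $\partial\Omega$, closed $C^1$ hypersurfaces inside $\Omega$, and the faces and planar cross-sections of a box.

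**Theorem 2 (Matching lower bound).** In the setting of Section 3, let $\kappa$ be Lipschitz and let $\Sigma_S,\Sigma_O$ be regular. Assume that either

1. one of the two sets lies in $\partial\Omega$, or
2. $b=0$ and $\Sigma_S=\Sigma_O$.

Then there are $C_0,c>0$ such that, for $0<\tau_0\le1$ and $\ell\ge C_0\ell_0$,
$$M(e^{-\ell},\tau_0)\ge c\,\ell^d\,\mathcal V\big(\sqrt{\ell\tau_0}\big).$$
The same bound holds for all models $\psi(x)^\top e^{\tau Z}\varphi(y)$ with $Z\in\mathbb C^{M\times M}$ and continuous vector-valued factors.

In this subsection, constants may also depend on $a$ and on the Lipschitz constant of $\kappa$. We use two tools for propagating smallness, one in time and one in space.

**Smallness in time.** For $0<t\le2$, let $\mathbb D_t=\{\zeta:|\zeta-2t|<2t\}$ and $\delta_t(\zeta)=\operatorname{dist}(\zeta,\partial\mathbb D_t)/t$. By scaling and Hopf's lemma, the harmonic measure of the slit $[t,2t]$ in $\mathbb D_t$ is at least $c\delta_t$. The two-constants theorem thus gives, for holomorphic $\phi$ and $\eta\le1$,
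$$|\phi|\le1\text{ on }\mathbb D_t,\quad|\phi|\le\eta\text{ on }[t,2t]\quad\Longrightarrow\quad|\phi(\zeta)|\le\eta^{c\delta_t(\zeta)}.\tag{11}$$
Note that $\delta_t(\tau)=\tau/t$ for $0<\tau\le2t$.

Let $u(x,\zeta)=P_\zeta f(x)$ with $\|f\|\le1$. On $\mathbb D_t$ we have $|\zeta|^2\le8\operatorname{Re}\zeta$, so $\|P_\zeta\|\le C$ by (6). Splitting off the factor $P_{\operatorname{Re}\zeta/2}$ and using (5) and (6) gives
$$|u(x,\zeta)|\le C(\operatorname{Re}\zeta)^{-d/4}\le C|\zeta|^{-d/2}.\tag{12}$$
If $|u(x,\cdot)|\le\eta\le1$ on $[t,2t]$, then (11), applied to a constant multiple of $\zeta^{d/2}u(x,\zeta)$, gives
$$|u(x,\zeta)|\le C|\zeta|^{-d/2}\eta^{c\delta_t(\zeta)}.\tag{13}$$

**Smallness in space.** Extend $\kappa$ to a symmetric, Lipschitz, uniformly elliptic field on $\mathbb R^d$. Extend $b$ by zero, which keeps it divergence-free. On $\mathbb R^{d+1}$, put
$$\mathcal L=\partial_s^2+\nabla\cdot\kappa\nabla-b\cdot\nabla.$$
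Write $[U]_{\mathcal B}$ for the root mean square of $U$ on $\mathcal B$. Suppose that $\mathcal LU=0$ in a ball $\mathcal B$ of radius $R\le1$, and that $\mathcal B'\subset\frac12\mathcal B$ is a ball of radius at least $\vartheta R$. Then
$$\sup_{\frac12\mathcal B}|U|\le C[U]_{\mathcal B'}^\theta[U]_{\mathcal B}^{1-\theta},\tag{14}$$
where $C$ and $\theta\in(0,1)$ may also depend on $\vartheta$. This is the three-ball inequality of Malinnikova and Vessella (2012, Theorem 3.1 and the remark after it), iterated along a chain of balls and combined with local boundedness. It is uniform in $R$, because rescaling to unit radius decreases the drift and the Lipschitz constant.

**Lemma 3 (Propagation of smallness).** Let $\Lambda\ge1$ and $0<\rho,t\le1$. Let $E$ be either a ball $B(z,\rho)\subset\Omega$, or a set $\partial\Omega\cap B(z,\rho)$ with $z\in\partial\Omega$. Let $f$ be real with $\|f\|\le1$, and suppose that $u=P_\tau f$ satisfies $|u|\le\eta$ on $E\times[t,2t]$. Then
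$$|u(x,\tau)|\le Ct^{-d/2}e^{C\rho^2/t}\eta^\theta$$
for all $\tau\in[t,2t]$ and all $x\in\Omega$ with $|x-z|\le\Lambda\rho$ and $\operatorname{dist}(x,\partial\Omega)\ge\rho$. Here $C$ and $\theta\in(0,1)$ may also depend on $\Lambda$.

*Proof.* By (12), we may assume $\eta\le1$. Fix $\tau\in[t,2t]$. Cauchy's estimate on the circle $|\zeta-\tau|=t/2$ and (12) give
$$|A^ku(x,\tau)|\le Ct^{-d/2}k!\,(2/t)^k\qquad\text{on }\overline\Omega.$$
By (13), the same holds on $E$ with an extra factor $\eta^c$. Define
$$U(x,s)=\sum_{k\ge0}\frac{s^{2k}}{(2k)!}A^ku(x,\tau).$$
The series and its $s$-derivatives converge in $C(\overline\Omega)$ and in the domain of $A$. Thus $\mathcal LU=0$ weakly in $\mathcal Q=\Omega\times\mathbb R$, with zero conormal derivative, and $U(\cdot,0)=u(\cdot,\tau)$.

Divide $U$ by $Ct^{-d/2}e^{2\rho^2/t}$ and use $k!/(2k)!\le1/k!$. For $|s|\le\rho$ we then have $|U|\le1$ on $\overline\Omega$ and $|U|\le\eta_1:=\eta^c$ on $E$.

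We claim that $[U]\le C\eta^c$ on some ball in $\mathcal Q$ of radius $c\rho$, centred in $B(z,\rho)\times\{0\}$. This is clear if $E$ is a ball. In the boundary case, let $\mathcal B$ be the ball of radius $\rho$ about $(z,0)$, and rescale it to unit radius. Caccioppoli's inequality gives $\|\nabla U\|_{L^2(\mathcal Q\cap\frac34\mathcal B)}\le C$, where $\nabla$ now includes $\partial_s$.

Let $U_1=\max(-\eta_1,\min(U,\eta_1))$, and let $\chi$ be a cutoff between $\frac12\mathcal B$ and $\frac34\mathcal B$. Testing the equation with $\chi^2U_1$ gives
$$\int_{\mathcal Q}\chi^2|\nabla U_1|^2\le C\eta_1\int_{\mathcal Q\cap\frac34\mathcal B}|\nabla U|\le C\eta_1.$$
The function $U-U_1$ vanishes on $\partial\mathcal Q\cap\mathcal B$, so its extension by zero, $\tilde U$, belongs to $H^1(\frac12\mathcal B)$. The weak Neumann equation for $U$ admits the restriction to $\mathcal Q$ of any test function in $H_0^1(\frac12\mathcal B)$. Only $U_1$ therefore contributes to $\mathcal L\tilde U$, and
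$$\|\mathcal L\tilde U\|_{H^{-1}(\frac12\mathcal B)}\le C\sqrt{\eta_1}.$$

Since the drift is divergence-free, the Lax–Milgram theorem provides $w\in H_0^1(\frac12\mathcal B)$ with $\mathcal Lw=\mathcal L\tilde U$ and $\|w\|_{H^1}\le C\sqrt{\eta_1}$. As $\Omega$ is Lipschitz, $\frac14\mathcal B$ contains a ball of radius $c$ outside $\mathcal Q$, where $\tilde U=0$. Applying (14) to $\tilde U-w$ in $\frac12\mathcal B$ gives $\|U\|_{L^2(\mathcal Q\cap\frac14\mathcal B)}\le C\eta^c$. The set $\mathcal Q\cap\frac14\mathcal B$ contains a ball of radius $c$ centred on $s=0$, which proves the claim.

Return to the original scale. In a connected Lipschitz domain, the centre of this ball can be joined to $x$ by a curve of length at most $C\rho$ that stays at distance at least $c\rho$ from $\partial\Omega$. A bounded number of applications of (14) along the curve gives $|U(x,0)|\le C\eta^\theta$. ∎

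For a patch $B(z,\Lambda_0\rho)$ with $\Lambda_0\ge20/a$, let $z^\pm$ be the points at distance $3\rho/a$ vertically above and below $z$. The balls $B(z^\pm,2\rho)$ avoid the graph and lie in $B(z,\Lambda_0\rho/4)$. The next lemma shows that data of bounded frequency placed above patches are visible on the surface.

**Lemma 4 (Observation from a surface).** There are constants $\Lambda_0\ge20/a$ and $C_*$ with the following property. Let $B(z_i,\Lambda_0\rho)$ be disjoint patches of $\Sigma_O$, with $\rho\le1$, and put $W=\bigcup_iB(z_i^+,\rho)$. Suppose that $\rho\omega\ge\log(e/\rho)$ and $\rho/\omega\le T\le2$. Then every real $f\in H_0^1(W)$ with $\|\nabla f\|\le\omega\|f\|$ satisfies
$$\max_{\Sigma_O\times[T,2T]}|P_\tau f(x)|\ge e^{-C_*\omega^2T}\|f\|.$$

*Proof.* In this proof, $C,c,\theta$ do not depend on $\Lambda_0$. Normalize $\|f\|=1$ and put $u=P_\tau f$, $m=\rho\omega$ and $t=\rho/\omega$. Then
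$$m\ge1,\qquad\omega\ge1,\qquad\rho^2/t=m,\qquad\rho\ge e^{-m},\qquad e^{-3m}\le t\le1.$$

We first bound $u$ from below on $W$. The function $\phi(\zeta)=\langle P_\zeta f,f\rangle$ is bounded by $C$ on $\mathbb D_t$. The energy inequality $\int_0^\infty\|\nabla u\|^2\le C$ gives
$$|\phi(\tau)-1|\le\int_0^\tau|\mathfrak a(u(s),f)|\,ds\le C\omega\sqrt\tau.$$
So $\phi\ge1/2$ at $\tau=c/\omega^2=ct/m$. By (11), $\max_{[t,2t]}|\phi|\ge e^{-Cm}$, and therefore
$$\sup_{W\times[t,2t]}|u|\ge e^{-Cm}.\tag{15}$$

Suppose that the conclusion fails with $C_*=\Lambda_0^4$. Let $x\in\Sigma_O$ and $0<\tau\le2t$. Estimate (13) on $\mathbb D_T$ gives $|u(x,\tau)|\le C\tau^{-d/2}e^{-c\Lambda_0^4\omega^2\tau}$. Since $\operatorname{dist}(W,\Sigma_O)\ge\rho$, (3) gives $|u(x,\tau)|\le C\tau^{-d/2}e^{-c\rho^2/\tau}$. Taking the geometric mean yields
$$|u(x,\tau)|\le C\tau^{-d/2}\exp\big(-c\Lambda_0^4\omega^2\tau-c\rho^2/\tau\big)\le C\rho^{-d}e^{-c\Lambda_0^2m}\le e^{(C-c\Lambda_0^2)m}=:\eta.$$
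Here half of the term $c\rho^2/\tau$ absorbs the power of $\tau$, and the other half enters the arithmetic–geometric mean inequality. The spheres $\partial B(z_i,\Lambda_0\rho/2)$ are at distance at least $\Lambda_0\rho/4$ from $W$. By (3), after adjusting $C$ and $c$, the bound $|u|\le\eta$ also holds there for $0<\tau\le2t$.

For a boundary patch, take $E=\partial\Omega\cap B(z_i,\rho)\subset\Sigma_O$. For an interior patch, consider the part of $B(z_i,\Lambda_0\rho/2)$ below the graph. There $u$ has zero initial data and lateral values bounded by $\eta$. The weak maximum principle gives $|u|\le\eta$ in this region up to time $2t$, and we take $E=B(z_i^-,\rho)$.

In both cases, Lemma 3 with $\Lambda=7/a$ gives $|u|\le e^{Cm}\eta^\theta$ on $B(z_i^+,\rho)\times[t,2t]$. For large $\Lambda_0$ this contradicts (15). ∎

*Proof of Theorem 2.* Replacing $b$ by $-b$ exchanges the two space variables of $G$. In case 1 we may therefore assume that $\Sigma_S\subset\partial\Omega$.

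Let $n\ge n_0\ell_0$ be real, where $n_0$ is a large constant. A small ratio $q\le1/2$ will be fixed in Step 3. Until then, only constants with subscript $q$ depend on it.

*Step 1: scales.* Put $r=\sqrt{2n\tau_0}$ and $\rho_j=(a/\Lambda_0)q^j$ for $j\ge-1$. Take $q$ so small that $\rho_{-1}\ge2\operatorname{diam}\Omega$. Let $J$ be the largest $j\ge0$ with $\rho_j\ge r$, or $J=0$ if there is none. For $0\le j\le J$, define
$$\omega_j=\frac n{\max(\rho_j,r)},\qquad T_j=\frac{\max(\rho_j,r)^2}n,\qquad s_j=\frac{q^2\rho_j^2}n.$$
Then $\omega_j^2T_j=n$, $\ \rho_j/\omega_j\le T_j\le2$, and $T_j-s_j\ge\tau_0$.

If $\rho_j\ge r$, then $\rho_j\ge\tau_0$ and $\rho_j\omega_j=n\ge\log(e/\rho_j)$. Otherwise $j=0$ and $\rho_0\omega_0\ge\rho_0\sqrt{n/2}$. For large $n_0$, Lemma 4 thus applies at every level, each $\rho_j\omega_j$ is large, and $\rho_j\ge e^{-n}$.

*Step 2: test states.* Choose a maximal $2q^j$-separated subset of
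$$\{x\in\Sigma_O:\operatorname{dist}(x,\Sigma_S)\le\rho_{j-1}\},$$
and let $p_j$ be its size. The balls of radius $q^j$ about these points are disjoint, and each contains a patch of radius $aq^j=\Lambda_0\rho_j$. Let $W_j$ be the corresponding set in Lemma 4.

Put $Y_j=\{x\in\Omega:D(x)\le\rho_{j-1}\}$, so that $Y_0=\Omega$. For $x\in Y_j$, a nearest point of $\Sigma_O$ lies in the displayed set. Hence $p_j$ balls of radius $2q^j+\rho_{j-1}$ cover $Y_j$, and $|Y_j|\le C_qp_j\rho_j^d$.

In each ball of $W_j$, place at least $c(\rho_j\omega_j)^d$ disjointly supported real bumps of radius $C/\omega_j$, with $\|f\|=1$ and $\|\nabla f\|\le\omega_j$. Every $f$ in the span of the level-$j$ bumps then satisfies $\|\nabla f\|\le\omega_j\|f\|$. List the bumps of all levels as $f_1,\dots,f_N$, in order of level.

We have $D>\rho_j$ on $Y_j\setminus Y_{j+1}$, and $\max(\rho_J,r)\le r/q$. Therefore
$$n^d\mathcal V(r)\le n^d\Big(\sum_{j<J}\frac{|Y_j|}{\rho_j^d}+\frac{|Y_J|}{r^d}\Big)\le C_q\sum_{j\le J}p_j(\rho_j\omega_j)^d\le C_qN.\tag{16}$$
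Disjointness of the supports within each level also gives $N\le C\sum_j\omega_j^d\le C(n/r)^d\le e^{Cn}$.

*Step 3: measurements.* Let $f_k$ have level $i$. By Lemma 4 and the Hahn–Banach theorem, there is a signed measure $\nu_k$ on $\Sigma_O\times[T_i,2T_i]$, of total variation at most $e^{C_*n}$, such that
$$\int P_\tau f_l(x)\,d\nu_k(x,\tau)=\delta_{kl}\qquad\text{for all }f_l\text{ of level }i.$$
Put $g_k=\int G(x,\cdot,\tau-s_i)\,d\nu_k(x,\tau)$. By (5), $\|g_k\|\le e^{Cn}$. For $f_l$ of any level $j$, define
$$Q_{kl}=\langle g_k,P_{s_j}f_l\rangle=\int P_{\tau-s_i+s_j}f_l(x)\,d\nu_k(x,\tau).$$
All entries have size at most $e^{Cn}$, and the blocks with $i=j$ are identity matrices.

If $i>j$, then $T_i\le s_j$, so the time in the last integral is at most $3s_j$. Since $\operatorname{dist}(W_j,\Sigma_O)\ge\rho_j$, (3) gives
$$|Q_{kl}|\le Ce^{C_*n}\rho_j^{-d}e^{-c\rho_j^2/s_j}\le e^{Cn-cn/q^2}.$$
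Setting these entries to zero leaves a triangular matrix $Q^0$ with
$$\det Q^0=1,\qquad1\le\|Q^0\|\le e^{Cn},\qquad\|Q-Q^0\|\le e^{Cn-cn/q^2}.$$
With $N'=\lfloor N/2\rfloor$, we have $1\le\sigma_1(Q^0)^{N'}\sigma_{N'+1}(Q^0)^{N-N'}$. Hence $\sigma_{N'+1}(Q^0)\ge\|Q^0\|^{-1}$. We now fix $q$ so small that
$$\sigma_{N'+1}(Q)\ge e^{-Cn}.\tag{17}$$

*Step 4: sources.* We construct signed measures $\mu_l$, compactly supported in $\Sigma_S\times(0,\infty)$ and of total variation at most $e^{Cn}$, such that
$$h_l=\int G(\cdot,y,s)\,d\mu_l(y,s),\qquad H_{kl}=\langle g_k,h_l\rangle$$
satisfy
$$\sigma_{N'+1}(H)\ge e^{-Cn}.\tag{18}$$

In case 2, the symmetry of $G$ allows $h_l=g_l$. Then $H$ is the Gram matrix of the $g_k$. Since $\|P_{s_j}f_l\|\le1$, we get $\sigma_{N'+1}(H)\ge\sigma_{N'+1}(Q)^2/N$, which gives (18).

In case 1, let $f_l$ have level $j$. Its support lies within $C\rho_j$ of the centre of a boundary patch of $\Sigma_S$ of radius $\rho_j$, and at distance at least $\rho_j$ from $\partial\Omega$. For real $v\in L^2(\Omega)$, put
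$$\eta(v)=\max_{\Sigma_S\times[s_j,2s_j]}|P_s^*v(y)|.$$
Apply Lemma 3 to the medium $(-b,\kappa)$ with $t=s_j$, and then Young's inequality. For every $C_3$ there is $C_4$ such that
$$|\langle P_{s_j}f_l,v\rangle|\le e^{Cn}\|v\|^{1-\theta}\eta(v)^\theta\le e^{-C_3n}\|v\|+e^{C_4n}\eta(v).$$
Regard $\langle P_{s_j}f_l,v\rangle$ as a functional on the pairs $(v,P^*v)$ in $L^2(\Omega)\oplus C(\Sigma_S\times[s_j,2s_j])$. Its Hahn–Banach extension provides a measure $\mu_l$ of total variation at most $e^{C_4n}$ with
$$\|h_l-P_{s_j}f_l\|\le e^{-C_3n}.$$
Thus $\|H-Q\|\le e^{(C-C_3)n}$ with $C$ independent of $C_3$. For large $C_3$, (17) implies (18).

*Step 5: comparison with a model.* If $f_k$ has level $i$, the semigroup law gives
$$H_{kl}=\iint G(x,y,\tau-s_i+s)\,d\nu_k(x,\tau)\,d\mu_l(y,s).$$
Every lag in this integral is at least $\tau_0$. Replace $G$ by an $M$-state model of accuracy $e^{-\ell}$. Since $e^{(\tau-s_i+s)Z}=e^{(\tau-s_i)Z}e^{sZ}$, the resulting matrix has rank at most $M$. It differs from $H$ by at most $e^{Cn-\ell}$ in norm.

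Take $n=\ell/C_5$ with $C_5\ge2$ large, and put $C_0=n_0C_5$. Then (18) forces $M>N'$, and hence $M\ge N/2$. Since $r\le\sqrt{\ell\tau_0}$ and $\mathcal V$ is decreasing, (16) proves the theorem. ∎

**Remark 1 (The $L^2$ error).** Suppose that both surfaces have bi-Lipschitz $C^1$ charts over closed boxes in $\mathbb R^{d-1}$. Suppose also that a model approximates the chart kernel $G\,J_S$ to within $e^{-\ell}$ in $L^2$ at every lag $\tau\ge\tau_0$, where $J_S$ is the surface Jacobian. Divide by $J_S$ and average both spatial factors over chart balls of radius $h$. This preserves the form (1). By (4) and Cauchy–Schwarz, the new uniform error is at most
$$Ch^{1-d}e^{-\ell}+C\tau_0^{-(d+\beta)/2}h^\beta.$$
With $h=e^{-\ell/(d-1+\beta)}$ and $\ell\ge C\ell_0$, this is at most $e^{-c\ell}$. Theorem 2 therefore also holds for the $L^2$ error, with constants that depend on the charts.

### A.4 Explicit rates

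*Proof of Corollary 1.* The hypothesis gives $|\{D\le s\}|\le C\min(s,1)$. By (8), $\mathcal V(r)\le C\min(r^{1-d},r^{-d})$. For $\ell\ge\ell_0$, Theorem 1 then yields
$$M(e^{-\ell},\tau_0)\le1+C\min\big\{\ell^{(d+1)/2}\tau_0^{-(d-1)/2},\ (\ell/\tau_0)^{d/2}\big\}.$$
Let $\ell$ be $c$ times the maximum in the corollary, with $c$ so small that the right side is at most $1+M/2$. If $\ell\ge\ell_0$, then $M$ terms achieve error $e^{-\ell}$. If $\ell<\ell_0$, the zero model has error at most $C\hat\tau_0^{-d/2}\le C\hat\tau_0^{-d/2-1}e^{-\ell}$. ∎

*Proof of Corollary 2.* Here $D$ is bounded below, so $\mathcal V\le C$. For $\tau_0\le1$, Theorem 1 with $\ell=\ell_0$ gives a model with at most $C\ell_0^d$ terms and error at most $\tau_0$. Shifting its time argument by $\tau_0$ gives a model of $G(x,y,\tau+\tau_0)$ for all $\tau>0$.

Put $\tau_1=\tau_0^{1/(d+2)}$. For $\tau\le\tau_1$, (3) and the separation of the sets bound both $G(x,y,\tau)$ and $G(x,y,\tau+\tau_0)$ by $C\tau_1$. For $\tau\ge\tau_1$, (7) bounds their difference by $C\tau_0\tau_1^{-d/2-1}=C\sqrt{\tau_0}$. The total error is at most $Ce^{-c\ell_0}$. For large $M$, choose $\tau_0$ so that $\ell_0=cM^{1/d}$. For bounded $M$, the zero model suffices.

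For optimality, apply Theorem 2 with $\tau_0=1/\ell$ and $\ell$ large. It shows that accuracy $e^{-\ell}$ requires at least $c\,\ell^d\mathcal V(1)$ terms. ∎
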